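# A Short Proof of the Axiomatic Characterization of Fairness Through Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before training data can be tested for bias, a definition of bias has to be chosen. Ignatiev, Cooper, Siala, Hebrard and Marques-Silva showed that a few natural axioms single out fairness through unawareness (FTU). Their proof rejects the rival definitions one at a time. This paper gives a direct proof, based on two fixed datasets with two examples each. A criterion obeying the axioms is determined by its values on these datasets. The values must differ, and monotonicity says which is larger. The same argument removes the monotonicity hypothesis from the accompanying impossibility result on irrelevant features.

## 1 Introduction

Machine learning models can inherit bias from their training data, and there are many competing accounts of what fairness requires [7]. One of the most basic is FTU [2,5], under which protected features play no part in a decision. Ignatiev et al. [3] formulated FTU for datasets. They proved that it is the only discerning criterion satisfying four axioms [3, Proposition 6], and deduced that a fifth cannot be added [3, Proposition 7].

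Later work studies FTU for classifiers whose features are subject to constraints [1]. Characterizations by invariance and small witnesses also have a long history in the theory of database dependencies [4,6]. For the characterization of FTU itself, the only proof we know is the original one.

That proof regards the criterion as an unknown test on pairs of examples and eliminates the forms this test could take. This paper replaces the elimination by a comparison of two bits. Three ingredients are taken from [3]: merging features, discarding all unprotected features, and an observation about three examples. The contribution is to combine them so that no rival criterion has to be examined. No earlier result is assumed.

Section 2 fixes the notation. Section 3 states the axioms, proves both results, and compares the argument with the original. Section 4 concludes.

## 2 Preliminaries

**Datasets.** Each feature is either *protected* or *unprotected*. An *example* has the form $\langle(\mathbf{x},\mathbf{y}),c\rangle$, where $\mathbf{x}$ is the tuple of unprotected values, $\mathbf{y}$ is the tuple of protected values, and $c$ is a class. A *dataset* $\mathcal{T}$ is a set of examples over the same features. There is no restriction on the number of features, values or classes, and the same point may occur with several classes.

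A dataset is *protected-uniform* if its examples all share $\mathbf{y}$, and *class-uniform* if they all share $c$. A *criterion* is a function $f$ from datasets to $\{0,1\}$. We call $\mathcal{T}$ *biased* if $f(\mathcal{T})=1$, and *unbiased* otherwise.

**Merging.** To *merge* features is to replace them by one feature whose value is the tuple of their values. Merging the features of each kind turns $\mathbf{x}$ and $\mathbf{y}$ into one feature each. As in the proof in [3], this includes the case where all unprotected features have been discarded. Then $\mathbf{x}$ is a constant feature, whose value is the empty tuple.

**Fairness.** It is convenient to express FTU in terms of pairs of examples.

**Definition 1 (Contrast).** *A contrast is a dataset $\{\langle(\mathbf{x},\mathbf{y}),c\rangle,\ \langle(\mathbf{x}',\mathbf{y}'),c'\rangle\}$ with $\mathbf{y}\neq\mathbf{y}'$ and $c\neq c'$. It is matched if $\mathbf{x}=\mathbf{x}'$, and unmatched otherwise.*

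**Definition 2 (FTU).** *The FTU criterion declares a dataset biased iff it contains a matched contrast.*

This is condition (4) of [3].

**Running example.** The proof uses the following two datasets.

*Example 1.* With one feature of each kind, let

$$
\mathcal{Q}_0=\{\langle(0,0),0\rangle,\ \langle(1,1),1\rangle\},\qquad
\mathcal{Q}_1=\{\langle(0,0),0\rangle,\ \langle(0,1),1\rangle\}.
$$

Each could describe two loan applicants of different genders, only one of whom is accepted. In the unmatched contrast $\mathcal{Q}_0$ their incomes differ. In the matched contrast $\mathcal{Q}_1$ their incomes are equal.

## 3 Characterizing Dataset Bias

### 3.1 The Axioms

The conditions placed on a criterion $f$ in [3, Section 5] are as follows.

- *Coding-independence.* The value of $f$ is unchanged when the values of a feature or the classes are renamed bijectively, or when two features of the same kind are merged.
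- *Lack of arbitrariness.* Protected-uniform datasets are unbiased.
- *Monotonicity.* Discarding unprotected features never decreases $f$.
- *Simplicity.* Bias is proved by two different decisions. That is, $\mathcal{T}$ is biased iff it contains two examples of different classes that form a biased dataset.

The criterion is *discerning* if some dataset is biased, and some dataset that is neither protected-uniform nor class-uniform is unbiased.

Simplicity is stated partly in words in [3]. The form above is the one used in the proof there; see Section 3.3.

### 3.2 Uniqueness and Impossibility

**Proposition 1 ([3, Proposition 6]).** A criterion is discerning and satisfies coding-independence, lack of arbitrariness, monotonicity and simplicity iff it is FTU.

*Proof.* Let $f$ have these properties. By simplicity and lack of arbitrariness,

$$
\mathcal{T}\text{ is biased}\iff\mathcal{T}\text{ contains a biased contrast}. \tag{1}
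$$

Merging and renaming turn every matched contrast into $\mathcal{Q}_1$ and every unmatched contrast into $\mathcal{Q}_0$. By coding-independence, it therefore suffices to show that $f(\mathcal{Q}_1)=1$ and $f(\mathcal{Q}_0)=0$.

Take the biased and the unbiased dataset that make $f$ discerning. The former contains a biased contrast by (1). In the latter, pick two examples of different classes. Either they form a contrast, or they share $\mathbf{y}$, and then an example with another protected tuple forms a contrast with at least one of them. This contrast is unbiased by (1). Hence

$$
\{f(\mathcal{Q}_0),f(\mathcal{Q}_1)\}=\{0,1\}. \tag{2}
$$

Discarding the unprotected feature of $\mathcal{Q}_0$ leaves a matched contrast, so monotonicity gives $f(\mathcal{Q}_0)\le f(\mathcal{Q}_1)$. Thus $f(\mathcal{Q}_0)=0$ and $f(\mathcal{Q}_1)=1$, and $f$ is FTU.

Conversely, FTU is simple by definition. It is coding-independent because renaming and merging do not affect whether two examples agree on $\mathbf{x}$, on $\mathbf{y}$ or on $c$. It is not arbitrary because protected-uniform datasets contain no contrast. It is monotone because a matched contrast remains one when unprotected features are discarded. Finally, $\mathcal{Q}_1$ and $\mathcal{Q}_0$ show that it is discerning. □

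The *irrelevant-features* condition of [3] asks that $f$ be unchanged by adding unprotected features that play no part in the decisions. As in [3], we need only the case of an identifier, such as an account number, that takes a different value on each example. The next result is [3, Proposition 7] without its monotonicity hypothesis.

**Proposition 2.** A discerning criterion that satisfies coding-independence, lack of arbitrariness and simplicity violates the irrelevant-features condition.

*Proof.* Equation (2) was obtained without monotonicity. Adding an identifier to $\mathcal{Q}_1$ gives an unmatched contrast, whose value is $f(\mathcal{Q}_0)\neq f(\mathcal{Q}_1)$. □

### 3.3 Relation to the Original Proof

*Remark 1 (What is saved).* The proof in [3] rejects four kinds of test in succession:

1. tests that require $\mathbf{y}=\mathbf{y}'$;
2. tests that depend only on $\mathbf{x}$ and $\mathbf{x}'$;
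3. the test $\mathbf{y}\neq\mathbf{y}'$ alone;
4. the test $\mathbf{y}\neq\mathbf{y}'\wedge\mathbf{x}\neq\mathbf{x}'$.

Each has its own refutation, two of them by monotonicity, and the reader must check that only FTU is left. The proof above has no such list. Its uniqueness part consists of the reduction to $\mathcal{Q}_0$ and $\mathcal{Q}_1$, equation (2), and one application of monotonicity to one dataset. Its last paragraph, which checks that FTU satisfies the axioms, is left implicit in [3].

*Remark 2 (The simplicity axiom).* In [3], the verbal statement of simplicity is followed by a parenthesis saying that every biased dataset has a biased subset of size two. The proof there also uses two things that only the verbal statement expresses:

- (a) the two examples have different classes (first paragraph of that proof);
- (b) a biased pair proves that a dataset containing it is biased (end of its second paragraph).

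Our formulation includes both, so we assume exactly what the original proof does. Neither can be omitted, since the characterization would then be false.

To see this for (a), declare $\mathcal{T}$ biased iff two of its examples have $\mathbf{x}=\mathbf{x}'$ and $\mathbf{y}\neq\mathbf{y}'$, whatever their classes. This criterion satisfies the parenthesis and (b), and the other conditions hold for the same reasons as for FTU. It differs from FTU on $\{\langle(0,0),0\rangle,\langle(0,1),0\rangle\}$.

For (b), declare $\mathcal{T}$ biased iff $\mathcal{T}$ is itself a contrast. This criterion satisfies the parenthesis, (a) and coding-independence. A contrast is never protected-uniform, and it remains a contrast when unprotected features are discarded, so lack of arbitrariness and monotonicity hold. The criterion is discerning because $\mathcal{Q}_1$ is biased and the three-example dataset $\mathcal{Q}_0\cup\mathcal{Q}_1$ is not. It differs from FTU on $\mathcal{Q}_0$.

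## 4 Conclusions and Research Directions

A discerning criterion that is coding-independent, non-arbitrary and simple gives opposite verdicts on $\mathcal{Q}_0$ and $\mathcal{Q}_1$. Both axiomatic results of [3] follow from this fact. Monotonicity orders the two verdicts, which yields FTU. The irrelevant-features condition equates them, which is impossible. A natural next question is which criteria appear when a proof of bias may use three or more examples.
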